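# The Optimal Loss from Imperfect Value Functions after k Backups in Expectation-Based and Minimax-Based Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heger (1996) showed, for both expectation-based and minimax-based Markov decision tasks, that acting greedily on a value function with error ε loses at most 2γε/(1−γ). Finding the greedy policy takes one backup of all state-action pairs. We determine exactly how far the bound can be improved by an algorithm that knows ε and sees the task only through k such backups, applied to value functions of its choice. In the worst case over all finite tasks of either kind, the optimal loss is 2γᵏε/(1−γᵏ) if ε bounds the maximum norm distance, and 2γᵏε/(1−γ) if ε bounds the Bellman error magnitude. Both are halved for underestimates, and similar results hold for Q-functions. Deterministic algorithms attain these bounds with stationary policies. The lower bounds allow adaptive and randomized algorithms, exact real arithmetic, and history-dependent policies; the hard tasks grow with k. For deterministic algorithms we also find the smallest Bellman error that k backups can guarantee.

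**Keywords:** Reinforcement Learning, Dynamic Programming, Performance Bounds, Minimax Criterion, Lower Bounds

## 1. Introduction

A reinforcement learning agent rarely knows the optimal value function of its task. It has an approximation V and usually acts greedily on it. Heger (1996) studied the resulting loss for expectation-based tasks, where the agent minimizes the expected discounted cost, and for minimax-based tasks, where it minimizes the worst-case discounted cost. Extending Williams and Baird (1993) and Singh and Yee (1994), he obtained the same bound 2γε/(1−γ) for both. Here γ is the discount factor, and ε may bound either the maximum norm distance $d_M$ from the optimal value function or the Bellman error magnitude $d_B$.

Heger's examples show that a greedy policy can lose this much. They leave open what an agent can gain by working harder. A greedy policy is found with one *backup*, that is, one evaluation of the one-step lookahead values of all state-action pairs. We allow k backups of arbitrary, adaptively chosen value functions and unlimited computation, but no other access to the task. The following table gives the best loss that can then be guaranteed over all finite tasks, in units of the known error bound ε. The entries are the same for both criteria, and each is halved for underestimates.

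| Known error bound | Greedy policy (Heger, 1996) | Optimum with k backups |
|---|---|---|
| $d_M(V)\le\epsilon$ | $2\gamma/(1-\gamma)$ | $2\gamma^k/(1-\gamma^k)$ |
| $d_B(V)\le\epsilon$ | $2\gamma/(1-\gamma)$ | $2\gamma^k/(1-\gamma)$ |
| $d_M(Q)\le\epsilon$ | $2/(1-\gamma)$ | $2\gamma^k/(1-\gamma^{k+1})$ |
| $d_B(Q)\le\epsilon$ | $2/(1-\gamma)$ | $2\gamma^k/(1-\gamma)$ |

For example, let γ = 0.99, so that the greedy bound is 198ε. With ten backups, value iteration and Heger's theorem give about 181ε. If ε bounds the Bellman error, no algorithm has a better guarantee. If ε bounds the maximum norm distance, the optimum is about 19ε. The two error measures, which are interchangeable in Heger's bounds, thus differ as soon as a second backup is allowed.

The difficulty lies in the lower bounds. A long deterministic chain hides information from value iteration, but not from an unrestricted algorithm. A backup of the zero function reveals all costs, and a backup of an injective function then reveals all successors. Hence every deterministic task, including Heger's examples, can be solved with two backups. We instead construct stochastic *delay lines*, through which no algorithm can pull information faster than one layer per backup, and insert them into examples like Heger's.

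The closest upper bound is due to Scherrer and Lesner (2012). Their result gives 2γᵏε/(1−γᵏ) for a periodic, nonstationary policy; see Pérolat et al. (2016) for games. We attain this value with a stationary policy and show that no algorithm improves on it.

The closest lower bounds are those of Goyal and Grand-Clément (2023) for the maximum norm distance and of Lee and Ryu (2023) for the Bellman error. Both require the iterates to move within the span of earlier Bellman residuals. Lee and Ryu's anchored value iteration meets their bound within a factor of four for monotone starting points. Our bounds need no span condition and have exact constants. For contractions of Hilbert spaces, Park and Ryu (2022) obtained an exact result by rotating the hard instance, but rotations do not preserve Bellman operators.

Some restriction on access to the task is necessary. With an explicit model, expectation-based tasks are linear programs, and minimax-based tasks are deterministic discounted games, for which Lu, Xiao and Fang (2026, Theorem 2) give a polynomial algorithm.

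Section 2 fixes the notation. Sections 3 and 4 introduce the tools for the upper and lower bounds, and Section 5 states the results. The proofs are in the appendices.

## 2. Basic Definitions and Theorems

Fix $0<\gamma<1$ and $\epsilon>0$. A task has a finite state set $S$ and finite action sets $A(i)$. Action $a$ in state $i$ has a cost $c(i,a)\ge0$ and a successor distribution $P(i,a)$, which we call its *row*. For a distribution $p$ and a value function $W\in\mathbb R^S$, let

$$\langle p,W\rangle=\sum_j p_jW(j)\qquad\text{or}\qquad\langle p,W\rangle=\max_{j:\,p_j>0}W(j)$$

in the expectation-based and the minimax-based case, respectively. The *backup* of $W$ is the Q-function

$$HW(i,a)=c(i,a)+\gamma\,\langle P(i,a),W\rangle .$$

For a stationary policy $\pi$, which is a map from states to actions, put

$$TW(i)=\min_aHW(i,a),\qquad T^\pi W(i)=HW(i,\pi(i)),$$
$$BQ=HV_Q,\qquad B^\pi Q=HV_{Q,\pi},$$

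where $V_Q(i)=\min_aQ(i,a)$ and $V_{Q,\pi}(i)=Q(i,\pi(i))$. One backup evaluates any of these operators. The policy $\pi$ is greedy for $W$ if $T^\pi W=TW$, and greedy for $Q$ if $V_{Q,\pi}=V_Q$.

For any policy, $V^\pi(i)$ is the expectation, respectively the essential supremum, of the discounted sum of costs from $i$. Let $V^*=\inf_\pi V^\pi$ and $Q^*=HV^*$. The *loss* of $\pi$ is $\|V^\pi-V^*\|$, where $\|\cdot\|$ is the maximum norm. The two error measures are

$$d_M(V)=\|V-V^*\|,\qquad d_B(V)=\|TV-V\|,$$

and likewise for Q-functions with $Q^*$ and $B$. An *underestimate* satisfies $V\le V^*$ or $Q\le Q^*$. The next two theorems are from Heger (1996, Section 5).

**THEOREM 1** *Under either criterion, $T$, $T^\pi$, $B$ and $B^\pi$ are monotone γ-contractions in the maximum norm. Their fixed points are $V^*$, $V^\pi$, $Q^*$ and $Q^\pi=HV^\pi$, respectively.*

**THEOREM 2** *Let $d$ be $d_M$ or $d_B$. A greedy policy for $V$ loses at most $2\gamma\,d(V)/(1-\gamma)$, and a greedy policy for $Q$ at most $2\,d(Q)/(1-\gamma)$. Both bounds are halved for underestimates.*

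We also use the standard inequality for a γ-contraction $F$ with fixed point $x^*$:

$$\|x-x^*\|\le\|Fx-x\|/(1-\gamma).\tag{1}$$

A *k-backup algorithm* is given the criterion, γ, ε, the state and action sets, and an approximation $V$ or $Q$. It chooses $W_1,\dots,W_k\in\mathbb R^S$ one after another and receives $HW_q$ exactly before choosing $W_{q+1}$. It learns about costs and rows in no other way. Its choices and its output may be any measurable functions of what it has seen and, if it is randomized, of a random seed.

## 3. Clipped Value Iteration

Let $F$ be a γ-contraction of $\mathbb R^X$ in the maximum norm, where $X$ is finite. Suppose that its fixed point $x^*$ satisfies $\|x_0-x^*\|\le\epsilon$. Given a budget of $n\ge0$ evaluations of $F$, define

$$r_t=(1-\gamma^t)\,\frac{1+\gamma^{n+1}}{1-\gamma^{n+1}}\,\epsilon,\qquad x_t=\operatorname{median}\,(x_0-r_t,\;Fx_{t-1},\;x_0+r_t),$$

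where the median is taken in each coordinate. This is value iteration confined to a growing box around $x_0$. Like anchoring (Lee & Ryu, 2023), it holds the iterates near the starting point, but it clips instead of averaging. Put

$$b_n=\gamma^n(1-\gamma)\,\frac{1+\gamma^{n+1}}{1-\gamma^{n+1}} .$$

**THEOREM 3** *Clipped value iteration satisfies $\|x_n-x^*\|\le\gamma^n\epsilon$ and $\|Fx_n-x_n\|\le b_n\epsilon$.*

## 4. Delay Lines

The lower bounds rest on two lemmas that hold under both criteria. Appendix A proves them separately for each criterion.

A *delay line of length k* has layers of states $S_0,\dots,S_{k-1}$. Each state in $S_t$ with $t\ge1$ is an *inner state*. It has one action, of cost zero, whose row is a distribution on $S_{t-1}$. The states in $S_0$ are the *exits*, and each is marked *high* or *low*. Their actions are specified when the line is built into a task. The line also has *ports*, which are distributions on $S_{k-1}$. An action whose row is a port leads to an exit in $k$ steps.

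A *probe* with a function $W$ returns $\langle p,W\rangle$ for every inner row and every port $p$. The marks of the exits are disclosed with the answer to the first probe.

**LEMMA 1** *Let $k\ge1$. There are layers with fewer than $2^{k+2}$ states in total (expectation-based case) or $k(k+3)/2$ states (minimax-based case) on which an adversary can answer any $k$ successive probes in the following way. At the end, all answers are correct for a delay line with exactly one high exit and two ports $p^+,p^-$ such that:*

*(i) The two ports gave the same answer to every probe.*

*(ii) Suppose $U$ equals $h$ on the high exit and $l\le h$ on the low exits, and $U(i)=\gamma\langle p,U\rangle$ for each inner state $i$ with row $p$. Then $\langle p^+,U\rangle=\gamma^{k-1}h$ and $\langle p^-,U\rangle=\gamma^{k-1}l$.*

Against randomized algorithms the line must be drawn in advance. We now allow rows and ports to put some mass on a *sink* $z$, an absorbing state of cost zero. Each port is assigned a *nominal path*, which has one state in each layer. The port is called high or low according to the exit on this path.

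**LEMMA 2** *Let $k\ge1$ and $0<\kappa<1$. Under either criterion there is a random delay line of length $k$, with fixed layers and a fixed number of ports, such that:*

*(i) In the expectation-based case, an agent entering through a port follows its nominal path with probability at least $1-\kappa$. In the minimax-based case, the nominal path has positive probability, and no high exit is reachable from a low port.*

*(ii) With probability at least $1-\kappa$, some port is low.*

*(iii) Every randomized algorithm that makes $k$ adaptive probes names a low port with probability at most $\kappa$.*

## 5. The Loss after k Backups

Fix $k\ge1$ and a promise about the approximation, such as $d_M(V)\le\epsilon$. An instance, consisting of a task and an approximation, is *admissible* if it keeps the promise. We call Λ *the optimal loss* for the promise if the following three statements hold under each of the two criteria.

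**(a)** Some deterministic k-backup algorithm returns, on every admissible instance, a stationary policy with loss at most Λ.

**(b)** Every deterministic k-backup algorithm that returns a stationary policy has loss at least Λ on some admissible instance with at most two actions per state. The instance has at most $2^{k+2}$ states in the expectation-based case and at most $k(k+3)/2+1$ states in the minimax-based case.

**(c)** Let $\delta>0$, and consider any randomized k-backup algorithm, which may return a randomized, history-dependent policy. On some admissible instance its loss is at least $(1-\delta)\Lambda$ with probability at least $1-\delta$. The numbers of states and actions depend only on $k$, γ and δ.

### 5.1. Results for Value Functions

The first theorem shows how much further backups can gain when the approximation is close to $V^*$.

**THEOREM 4** *For the promise $d_M(V)\le\epsilon$, the optimal loss is*
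$$\frac{2\gamma^k}{1-\gamma^k}\,\epsilon .$$
*If $V\le V^*$ is promised as well, the optimal loss is half of this.*

When only the Bellman error is known, ordinary value iteration cannot be beaten.

**THEOREM 5** *For the promise $d_B(V)\le\epsilon$, the optimal loss is $2\gamma^k\epsilon/(1-\gamma)$. If $V\le V^*$ is promised as well, the optimal loss is half of this.*

One may also ask for a better value function instead of a policy. Among deterministic algorithms, clipped value iteration is then optimal in both error measures at once.

**THEOREM 6** *Let $n\ge0$, and consider a deterministic n-backup algorithm that returns a value function $W$. Under either criterion there is an instance with one action per state and $d_M(V)\le\epsilon$ on which*
$$d_M(W)\ge\gamma^n\epsilon\qquad\text{and}\qquad d_B(W)\ge b_n\epsilon .$$

### 5.2. Results for Q-Functions

A greedy policy for a Q-function needs no backup. Accordingly, Heger's bounds correspond to $k=0$ in the next two formulas.

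**THEOREM 7** *For the promise $d_M(Q)\le\epsilon$, the optimal loss is $2\gamma^k\epsilon/(1-\gamma^{k+1})$. If $Q\le Q^*$ is promised as well, the optimal loss is half of this.*

**THEOREM 8** *For the promise $d_B(Q)\le\epsilon$, the optimal loss is $2\gamma^k\epsilon/(1-\gamma)$. If $Q\le Q^*$ is promised as well, the optimal loss is half of this.*

The hard instances for underestimates satisfy $V\le TV$ or $Q\le BQ$. Promising these stronger conditions, which Heger also considers, therefore gives no further improvement.

## 6. Conclusions

We have extended Heger's loss bounds to exact trade-offs between loss and the number of backups. The upper bounds use only properties that the two kinds of tasks share. The lower bounds show that, in the worst case over task sizes, neither the linearity of expectations nor the combinatorial form of the worst case permits any improvement. Randomization and nonstationary policies do not help either.

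Our constructions for the two criteria differ greatly in size. The minimax-based delay lines have polynomially many states. The expectation-based lines have exponentially many against deterministic algorithms, and a tower of exponentials against randomized ones. We do not know whether this difference is necessary. If it is, expectation-based tasks of moderate size admit better algorithms than minimax-based ones. We have also not proved Theorem 6 for randomized algorithms.

## Appendix A

### Proofs of the Lemmas

The adversary of Lemma 1 is a resisting oracle in the sense of Nemirovsky and Yudin (1983). Pairing around a median is familiar from the construction of Tverberg points (Mulzer & Werner, 2013).

**Proof of Lemma 1:** For each layer $S_t$ we construct a high/low marking and two distributions $p_t^+,p_t^-$ on $S_t$. They will depend only on the probes $W_1,\dots,W_{t+1}$ and satisfy

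$$\langle p_t^+,W_q\rangle=\langle p_t^-,W_q\rangle=y_{t,q}\qquad(q\le t+1),\tag{A.1}$$

where $y_{t,q}$ depends only on $W_1,\dots,W_q$.

*Expectation-based tasks.* Let $S_0$ have three states, ordered by $W_1$. The middle one is high, and $p_0^+$ is its point mass. The other two are low, and $p_0^-$ is a mixture of them with the same mean of $W_1$.

For $t\ge1$ let $|S_t|=2^{t+2}$, and start with the list of all point masses on $S_t$. When $W_q$ arrives, $q\le t+1$, sort the list by $\langle\cdot,W_q\rangle$ and let $y_{t,q}$ be a median. Pair each member of the lower half with one of the upper half. Replace each pair by a mixture of its two members that has value $y_{t,q}$.

This step halves the list, keeps the supports disjoint, and preserves the common values on earlier probes. After $t+1$ probes, two distributions $p_t^+,p_t^-$ remain. Mark the support of $p_t^+$ high and all other states low.

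*Minimax-based tasks.* Let $|S_t|=t+2$. For each $q\le t+1$ select one maximizer of $W_q$ on $S_t$. Mark one unselected state high and all other states low. Let $p_t^+$ be uniform on $S_t$ and $p_t^-$ uniform on the low states. Then (A.1) holds with $y_{t,q}=\max_{S_t}W_q$.

*Both cases.* Give the high states of $S_{t+1}$ the row $p_t^+$ and the low states the row $p_t^-$. Let $p^\pm=p_{k-1}^\pm$.

The adversary can answer probe $q$ for the states of $S_{t+1}$ when it arrives. If $q\le t+1$, the answer is $y_{t,q}$ whatever their marks turn out to be. If $q\ge t+2$, their marks and rows are already determined. The marks of the exits are determined by $W_1$.

Property (i) is (A.1) for $t=k-1$. For (ii), induction on $t$ shows that $U$ equals $\gamma^th$ on the high states and $\gamma^tl$ on the low states of $S_t$, and that these are also the values of $\langle p_t^+,U\rangle$ and $\langle p_t^-,U\rangle$. ■

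**Proof of Lemma 2 for Minimax-Based Tasks:** Give each layer $M=\lceil2k^2/\kappa\rceil$ states, and choose one high state $h_t\in S_t$ uniformly and independently. Define $p_t^\pm$ and the rows as in the minimax case above. There are $m=\lceil2/\kappa\rceil$ ports. One of them, chosen uniformly, equals $p_{k-1}^-$ and has any possible path as its nominal path. The others equal $p_{k-1}^+$ and have the nominal path $h_{k-1},\dots,h_0$. Properties (i) and (ii) are immediate.

For (iii), consider an idealized run in which, for $q\le t+1$, every row or port leading into $S_t$ answers probe $q$ with $\max_{S_t}W_q$. All other answers are the true ones. The first $q$ answers then depend only on the seed and on $h_0,\dots,h_{q-1}$. Hence for $q\le t+1$ the probe $W_q$ is independent of $h_t$, and its first maximizer on $S_t$ equals $h_t$ with probability $1/M$.

If this happens for none of the at most $k^2$ pairs $(q,t)$, the real run equals the idealized run. The idealized run is independent of the index of the low port. The success probability is therefore at most $k^2/M+1/m\le\kappa$. ■

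For expectation-based tasks we need a nearly deterministic row whose likely successor cannot be found by linear measurements. Price and Woodruff (2013) prove a result of this kind for adaptive measurements, with noise of bounded Euclidean norm. A row requires noise of small *total mass*. We use a mixture of sparse Gaussians, as Kunsch, Novak and Wnuk (2024) do for nonadaptive measurements, with one scale for each measurement.

**LEMMA 3** *Let $k\ge1$ and $0<\eta,\zeta<1$. For all sufficiently large $M$ there is a random pair $(J,p)$, with $J$ uniform on $\{1,\dots,M\}$ and $p$ a distribution on $\{1,\dots,M\}\cup\{z\}$, such that $p_J\ge1-\eta$ and no algorithm with $k$ adaptive linear measurements of $p$ finds $J$ with probability greater than ζ.*

**Proof:** *Step 1: the distribution.* Integers $L_1,\dots,L_k\ge4$ will be chosen below, independently of $M$. Put $\sigma_r=\eta/(4kL_r^{9/8})$ and

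$$G=G^0+\sum_{r=1}^k\sum_{l=1}^{L_r}w_{r,l}\,e_{K_{r,l}}\in\mathbb R^M,$$

where the $e_j$ are the unit vectors. The *positions* $K_{r,l}$ are uniform on $\{1,\dots,M\}$. The weight $w_{r,l}$ is Gaussian with mean $L_r^{1/8}\sigma_r$ and variance $\sigma_r^2$. The vector $G^0$ is a nondegenerate Gaussian that lies in $[0,\eta/(2M)]^M$ with probability at least $3/4$. All these variables and $J$ are independent.

Some weight of scale $r$ leaves $[0,2L_r^{1/8}\sigma_r]$ with probability at most $2L_r\exp(-L_r^{1/4}/2)$. We take $L_r$ large enough that this is at most $1/(4k)$. Then the event $\{G\ge0,\ \sum_jG_j\le\eta\}$ has probability at least $1/2$.

Condition on this event, let $p=(1-\eta)e_J+G$ on $\{1,\dots,M\}$, and put the remaining mass on $z$. A linear measurement of $p$ amounts to one of $(1-\eta)e_J+G$. It thus suffices to bound the success probability by $\zeta/2$ when this vector is measured without the conditioning. We may assume that the algorithm is deterministic and that its measurement vectors are linearly independent.

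*Step 2: a change of measure.* Given the positions, $G$ is Gaussian with some mean $g$ and a positive definite covariance $C$. Let $\Phi_q$ be the matrix whose columns are the first $q$ measurement vectors. It is determined by the first $q-1$ answers. Define

$$a_q(v)=v^\top\Phi_q(\Phi_q^\top C\,\Phi_q)^{-1}\Phi_q^\top v,\qquad a_0(v)=0 .$$

Let $v=we_J$, where $w$ is a constant or an independent random number. Write $P_0$ and $P_v$ for the experiments in which $G$ and $G+v$ are measured, respectively. Suppose that an event $E$ is determined by the positions, $J$, $w$ and the first $q$ answers, and that $a_q(v)\le\alpha$ on $E$. We claim that

$$P_v(E)^2\le e^{\alpha}P_0(E).\tag{A.2}$$

Fix the positions, $J$ and $w$. Let $f_s$ be the density of the first $q$ answers when $G+sv$ is measured. At a point $y$, each answer has the same conditional density, given the earlier ones, as it would have if the matrix $\Phi=\Phi_q(y)$ were fixed in advance. So $f_s(y)$ is the value at $y$ of the Gaussian density with mean $\Phi^\top(g+sv)$ and covariance $\Phi^\top C\Phi$.

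Expanding the exponents gives $f_1^2=e^{a_q(v)}f_0f_2$. Since $\int f_2=1$, the Cauchy–Schwarz inequality gives $\int_Ef_1\le e^{\alpha/2}(\int_Ef_0)^{1/2}$. Averaging over the fixed variables with Jensen's inequality proves (A.2).

*Step 3: a random coordinate is covered by the noise.* We show that for $1\le q\le k$,

$$P_0\big(a_q(e_J)>\sigma_q^{-2}\big)\le(2k+10)\,L_q^{-1/4}.\tag{A.3}$$

Write $L=L_q$ and $\sigma=\sigma_q$, and assume that the right side is less than one. Let $w$ be one more weight of scale $q$, and let $v=we_J$. Under $P_v$ the measured vector has $L+1$ exchangeable terms of scale $q$.

Let $a'$ be defined like $a_q$, but with $C'=C+\sigma^2e_Je_J^\top$ in place of $C$. The sum of $\sigma^2e_Ke_K^\top$ over these $L+1$ positions $K$ is at most $C'$ in the semidefinite order. Taking a trace gives $\sum_K\sigma^2a'(e_K)\le q$. The matrices $C'$ and $\Phi_q$ are symmetric functions of the $L+1$ terms. Hence $\tau=\sigma^2a'(e_J)$ has $P_v$-expectation at most $k/L$.

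By the Sherman–Morrison formula, $\sigma^2a_q(e_J)=\tau/(1-\tau)$. The inequalities of Markov and Chebyshev now show that the event

$$E=\{\sigma^2a_q(e_J)\le2L^{-1/2},\ \ |w|\le2L^{1/8}\sigma\}$$

has $P_v(E)\ge1-kL^{-1/2}-L^{-1/4}$. On $E$ we have $a_q(v)\le8L^{-1/4}$. By (A.2),

$$P_0(E)\ge e^{-8L^{-1/4}}\big(1-(k+1)L^{-1/4}\big)^2\ge1-(2k+10)L^{-1/4}.$$

As $2L^{-1/2}\le1$, this proves (A.3).

*Step 4: the hidden coordinate.* Now let $v=(1-\eta)e_J$. Put $\alpha_0=0$, $\alpha_q=\sigma_q^{-2}$ and $E_q=\{a_q(e_J)\le\alpha_q\}$, so that $E_0$ is the sure event. The event $E_{q-1}\setminus E_q$ involves only the first $q-1$ answers, and $a_{q-1}(v)\le\alpha_{q-1}$ on it. By (A.2) and (A.3),

$$P_v(E_{q-1}\setminus E_q)^2\le e^{\alpha_{q-1}}(2k+10)\,L_q^{-1/4}.$$

Choose $L_1,\dots,L_k$ in this order so that each right side is at most $(\zeta/(4k))^2$. Then $P_v(E_k)\ge1-\zeta/4$.

Under $P_0$ the output is independent of $J$. By (A.2), the $P_v$-probability that $E_k$ holds and the output is $J$ is at most $(e^{\alpha_k}/M)^{1/2}$. For large $M$ this is at most $\zeta/4$, so the success probability is at most $\zeta/2$. ■

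The next proof reveals one layer per round, as in lower bounds for pointer chasing (Nisan & Wigderson, 1993).

**Proof of Lemma 2 for Expectation-Based Tasks:** Put $\theta=\kappa/2$ and choose $m$ with $(1-\theta)^m\le\kappa/2$. Apply Lemma 3 with $\eta=\kappa/k$, $\zeta=(\kappa/(2mk))^2$, and a sufficiently large $M\ge2km^2/\kappa$.

The layers $S_0,\dots,S_{k-1}$ have $M$ states each, and we regard the $m$ ports as layer $k$. Each exit is low with probability θ. Each element $i$ of a layer $t\ge1$ receives a pair $(J_i,p_i)$ from Lemma 3 on $S_{t-1}\cup\{z\}$, and $p_i$ is its row. We call the marks and the pairs *items*. All items are independent.

Nominal paths follow the pointers $J_i$. Property (i) holds because $(1-\eta)^k\ge1-\kappa$. Some two of the $m$ nominal paths meet with probability at most $km^2/M\le\kappa/2$. Given that none meet, all ports are high with probability $(1-\theta)^m$. This proves (ii).

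For (iii), fix the seed of the algorithm. Let $\mathcal F_t$ be generated by the answers to the first $t$ probes and all items in layers below $t$. Then $W_t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, passing to $\mathcal F_t$ reveals, for each item, a function of that item alone. By induction, the items are conditionally independent given $\mathcal F_t$. Moreover, the conditional law of an item depends only on $\mathcal F_{t-1}$ and on what has just been revealed about that item.

Let $\chi(i)=1$ if the pointers lead from $i$ to a low exit, and $\chi(i)=0$ otherwise. For $i$ in layer $t$ put

$$\beta(i)=\mathbb E[\chi(i)\mid\mathcal F_t]-\theta .$$

Thus $\beta=0$ on the exits. Fix a port $v_k$ with nominal path $v_{k-1},\dots,v_0$. We claim that

$$\mathbb E|\beta(v_t)|\le\mathbb E|\beta(v_{t-1})|+\sqrt\zeta\qquad(1\le t\le k).\tag{A.4}$$

For $i$ in layer $t$ let $\mu_i$ be the conditional law of $J_i$ given $\mathcal F_t$, and put $\mu=\mu_{v_t}$. The element $v_t$ is determined by the layers above $t$. So μ is the conditional law of $v_{t-1}$ given $\mathcal F_t$ and $v_t$. Since χ is $\mathcal F_t$-measurable on layer $t-1$,

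$$\beta(v_t)=\sum_j\mu(j)\beta(j)+\sum_j\mu(j)\big(\chi(j)-\theta-\beta(j)\big).$$

The first sum has expected absolute value at most $\mathbb E|\beta(v_{t-1})|$.

For the second sum, condition on $\mathcal F_{t-1}$. Each $\chi(j)$ is then a function of item $j$ alone, while μ is a function of the items in layers $t$ and above. The variables $\chi(j)-\theta-\beta(j)$ are therefore centered, independent of each other and of μ, and bounded by one. The second moment of the sum is at most

$$\mathbb E\sum_j\mu(j)^2\le\mathbb E\max_j\mu(j).$$

The right side is the probability that the first maximizer of μ equals $J_{v_t}$. Fix the layers above $t$, and then all items other than that of $v_t$. This maximizer is now computed from $t\le k$ adaptive linear measurements of $p_{v_t}$. By Lemma 3 it is correct with probability at most ζ. This proves (A.4).

Hence every port has $\mathbb E|\beta|\le k\sqrt\zeta$. The port named by the algorithm is $\mathcal F_k$-measurable, so it is low with probability at most $\theta+mk\sqrt\zeta=\kappa$. ■

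## Appendix B

### Proofs of the Results from Sections 3 and 5

**Proof of Theorem 3:** For the analysis, continue the iteration to $x_{n+1}$.

We first show $\|x_t-x^*\|\le\gamma^t\epsilon$ by induction. In each coordinate, $Fx_{t-1}$ lies in the interval of radius $\gamma^t\epsilon$ around $x^*$. This interval meets the interval of radius $r_t$ around $x_0$, because $r_t\ge(1-\gamma^t)\epsilon$. Clipping to the second interval therefore does not leave the first.

Next we show $\|x_t-x_{t-1}\|\le r_t-r_{t-1}$. This holds for $t=1$ because $r_0=0$. A median changes by at most the largest change of its arguments, and $r_{t+1}-r_t=\gamma(r_t-r_{t-1})$. By induction,

$$\|x_{t+1}-x_t\|\le\max\{r_{t+1}-r_t,\ \gamma\|x_t-x_{t-1}\|\}=r_{t+1}-r_t .$$

Finally, $\|Fx_n-x_0\|\le\gamma^{n+1}\epsilon+\epsilon=r_{n+1}$, so the last step does not clip. Thus $Fx_n=x_{n+1}$ and $\|Fx_n-x_n\|\le r_{n+1}-r_n=b_n\epsilon$. ■

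**Proof of Statement (a) in Theorems 4, 5, 7 and 8:** Note that

$$\frac{b_n}{1-\gamma}+\gamma^n=\frac{2\gamma^n}{1-\gamma^{n+1}}.$$

For Theorem 4, apply Theorem 3 with $F=T$, $x_0=V$ and $n=k-1$, and call the result $W$. Use the last backup to find a policy π that is greedy for $W$. Since $T^\pi W=TW$, Theorem 1 and inequality (1) give

$$\|V^\pi-V^*\|\le\gamma\|V^\pi-W\|+\gamma\|W-V^*\|\le\gamma\Big(\frac{d_B(W)}{1-\gamma}+d_M(W)\Big)\le\frac{2\gamma^k\epsilon}{1-\gamma^k}.$$

For Theorem 7, take $F=B$, $x_0=Q$ and $n=k$. Let π be greedy for the result $Q'$. Then $V_{Q',\pi}=V_{Q'}$ and $B^\pi Q'=BQ'$, so

$$\|V^\pi-V^*\|\le\|Q^\pi-Q'\|+\|Q'-Q^*\|\le\frac{d_B(Q')}{1-\gamma}+d_M(Q')\le\frac{2\gamma^k\epsilon}{1-\gamma^{k+1}}.$$

If the approximation is an underestimate, first add $\epsilon/2$ to it. Its maximum norm distance is then at most $\epsilon/2$, which halves both bounds.

For Theorems 5 and 8, apply Theorem 2 to $T^{k-1}V$ and $B^kQ$. Their Bellman errors are at most $\gamma^{k-1}\epsilon$ and $\gamma^k\epsilon$, and the operators map underestimates to underestimates. ■

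For the lower bounds we use tasks of three types, each with a target loss λ.

| Type | Used for | Normalization | λ |
|---|---|---|---|
| I | Theorem 4 | $0\le V^*\le1$ | $\gamma^k/(1-\gamma^k)$ |
| II | Theorem 7 | $0\le Q^*\le1$ | $\gamma^k/(1-\gamma^{k+1})$ |
| III | Theorems 5 and 8 | $0\le c\le1$ | $\gamma^k/(1-\gamma)$ |

It suffices to force loss λ on normalized tasks. For underestimates, multiply the costs by ε and supply the approximation $0$. For the two-sided promises, multiply the costs by $2\epsilon$ and supply the constant ε (types I and II) or $\epsilon/(1-\gamma)$ (type III). In each case the instance is admissible, and the approximation reveals nothing about the task.

**Proof of Statement (b) in Theorems 4, 5, 7 and 8:** Take the line of Lemma 1. Each task has a state $s$ with two actions of equal cost, whose rows are $p^+$ and $p^-$ in an order to be fixed.

- *Type I.* The state $s$ is the high exit, and its actions cost 1. Each low exit has two actions of cost 0, both with row $p^-$.
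- *Type II.* The state $s$ is an extra state, and its actions cost 0. Each exit has one action, leading to $s$. It costs 1 at the high exit and 0 at the low exits.
- *Type III.* This is type II with every exit leading to itself instead of to $s$.

The action sets do not depend on the marks, and each backup can be computed from one probe. Let the adversary answer the $k$ backups, and let π be the policy returned. By Lemma 1(i), the answers are correct for both orders of the actions at $s$. Give the row $p^+$ to the action $\pi(s)$.

Lemma 1(ii) verifies that the following values solve the fixed point equations.

- *Type I.* Both $V^*$ and $V^\pi$ vanish at the low exits, while $V^*(s)=1$ and $V^\pi(s)=1/(1-\gamma^k)$.
- *Type II.* We have $V^*(s)=0$, and $V^\pi(s)$ is the solution of $u=\gamma^k(1+\gamma u)$.
- *Type III.* We have $V^*(s)=0$ and $V^\pi(s)=\gamma^k/(1-\gamma)$.

Each task is normalized, and in each the loss at $s$ is λ. ■

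**Proof of Statement (c) in Theorems 4, 5, 7 and 8:** Take $N$ independent lines from Lemma 2 with a common sink. We say that a state *enters* a line if it has one action for each port, with that port as its row.

- *Type I.* A start state $s$ enters line 1, and the high exits of line $n<N$ enter line $n+1$. All other exits lead to the sink, with the same number of actions. Actions cost 1 at $s$ and at high exits, and 0 elsewhere.
- *Type II.* Extra states $s=s_1,\dots,s_N$ enter lines $1,\dots,N$ at cost 0. The exits of line $n$ lead to $s_{n+1}$, where $s_{N+1}=z$. High exits cost 1 and low exits cost 0.
- *Type III.* This is type II with $N=1$ and every exit leading to itself.

With probability at least $1-N\kappa$, every line has a low port. In that case consider the policy that always uses low ports. By Lemma 2(i), it shows that

- $V^*\le1+N\kappa$ in type I;
- $V^*(s)\le N\kappa$ and $Q^*\le1+N\kappa$ in type II;
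- $V^*(s)\le\kappa/(1-\gamma)$ in type III.

Dividing all costs by $1+N\kappa$ then normalizes the task. We run the algorithm on this scaled task, but state values before scaling.

Let π be the policy returned. Its *nominal run* starts at $s$, lets π choose the actions, and follows the nominal path of each chosen port. Let ρ be the probability, over the random choices of π alone, that this run uses high ports in all $N$ lines.

The choice at line $n$ can be produced by an algorithm with $k$ probes of line $n$. That algorithm draws the other lines itself, simulates each backup with one probe, and simulates the nominal run up to line $n$. By Lemma 2(iii), the first low port is chosen at line $n$ with probability at most κ. Hence $\mathbb E[1-\rho]\le N\kappa$. By Markov's inequality, $\rho\ge1-\sqrt{N\kappa}$ with probability at least $1-\sqrt{N\kappa}$.

A nominal run that uses only high ports has return

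$$R=\sum_{n=0}^{N}\gamma^{nk},\qquad R=\sum_{n=0}^{N-1}\gamma^{k+n(k+1)},\qquad R=\frac{\gamma^k}{1-\gamma}$$

in types I, II and III, respectively. Costs are nonnegative, so Lemma 2(i) gives $V^\pi(s)\ge\rho(1-\kappa)^NR$ in the expectation-based case. In the minimax-based case, $V^\pi(s)\ge R$ whenever $\rho>0$.

Choose $N$ large in types I and II, and then choose κ small. With probability at least $1-\delta$ over the task and the seed, the scaled task is normalized and the loss is at least $(1-\delta)\lambda$. By averaging, some fixed normalized task gives this loss with probability at least $1-\delta$ over the seed. ■

**Proof of Theorem 6:** We use signed costs and $V=0$. This is harmless: adding $(1-\gamma)u$ to all costs and $u$ to all value functions adds $u$ to every backup and leaves both error measures unchanged.

Take the line of Lemma 1 with length $n+1$, and treat the output $W$ as the last probe. Put $c=(1+\gamma^{n+1})\epsilon$. Each exit has one action, of cost $c$ at the high exit and $-c$ at the low exits.

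In the *crossed* task, the high exit has row $p^-$ and the low exits have row $p^+$. In the *straight* task, these rows are exchanged. By Lemma 1(i), the two tasks give the same backups for all $n+1$ probes. In particular, $d_B(W)$ is the same in both.

By Lemma 1(ii), the optimal values of the high and low exits are $h$ and $-h$. Here $h=\epsilon$ in the crossed task and $h=c/(1-\gamma^{n+1})$ in the straight task. In either task $\langle p^\pm,V^*\rangle=\pm\gamma^nh$, whereas $\langle p^+,W\rangle=\langle p^-,W\rangle$. The map $\langle p,\cdot\rangle$ is nonexpansive, so $\|W-V^*\|\ge\gamma^nh$.

The crossed task satisfies $d_M(V)=\epsilon$, and the last inequality gives $d_M(W)\ge\gamma^n\epsilon$ there. Applying (1) in the straight task gives

$$d_B(W)\ge(1-\gamma)\,\frac{\gamma^nc}{1-\gamma^{n+1}}=b_n\epsilon ,$$

and this holds in the crossed task as well. ■

## References

Goyal, V. & Grand-Clément, J. (2023). "A First-Order Approach to Accelerated Value Iteration," *Operations Research* 71.

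Heger, M. (1996). "The Loss from Imperfect Value Functions in Expectation-Based and Minimax-Based Tasks," *Machine Learning* 22.

Kunsch, R. J., Novak, E. & Wnuk, M. (2024). "Randomized Approximation of Summable Sequences: Adaptive and Non-Adaptive," *Journal of Approximation Theory* 304.

Lee, J. & Ryu, E. K. (2023). "Accelerating Value Iteration with Anchoring," *Advances in Neural Information Processing Systems* 36.

Lu, T., Xiao, H. & Fang, Q. (2026). "A Polynomial Algorithm for Stochastic Mean-Payoff Games with a Fixed Number of Random Positions," arXiv:2611.35463.

Mulzer, W. & Werner, D. (2013). "Approximating Tverberg Points in Linear Time for Any Fixed Dimension," *Discrete & Computational Geometry* 50.

Nemirovsky, A. S. & Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*, Wiley.

Nisan, N. & Wigderson, A. (1993). "Rounds in Communication Complexity Revisited," *SIAM Journal on Computing* 22.

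Park, J. & Ryu, E. K. (2022). "Exact Optimal Accelerated Complexity for Fixed-Point Iterations," *Proceedings of the 39th International Conference on Machine Learning*.

Pérolat, J., Piot, B., Scherrer, B. & Pietquin, O. (2016). "On the Use of Non-Stationary Strategies for Solving Two-Player Zero-Sum Markov Games," *Proceedings of the 19th International Conference on Artificial Intelligence and Statistics*.

Price, E. & Woodruff, D. P. (2013). "Lower Bounds for Adaptive Sparse Recovery," *Proceedings of the 24th ACM-SIAM Symposium on Discrete Algorithms*.

Scherrer, B. & Lesner, B. (2012). "On the Use of Non-Stationary Policies for Stationary Infinite-Horizon Markov Decision Processes," *Advances in Neural Information Processing Systems* 25.

Singh, S. P. & Yee, R. C. (1994). "An Upper Bound on the Loss from Approximate Optimal-Value Functions," *Machine Learning* 16.

Williams, R. J. & Baird, L. C. (1993). "Tight Performance Bounds on Greedy Policies Based on Imperfect Value Functions," Technical Report NU-CCS-93-14, Northeastern University.
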